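# The Sample Complexity of Zeroth-Order Stochastic Separation Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that $\tilde\Theta(\min(d^{5/2}/\epsilon^2,\ d^2/\epsilon^4))$ noisy evaluations of a bounded convex function in dimension $d$ are necessary and sufficient to compute an $\epsilon$-subgradient, or a cutting plane, at a prescribed point. The algorithm works on every convex body and needs neither smoothness nor strong convexity. It gives a black-box reduction from noisy to noise-free convex optimisation.

**Keywords:** Bandits, zeroth-order convex optimisation, separation oracles, mean width.

## 1. Introduction

Fix a convex body $\mathcal K\subset\mathbb R^d$ and an unknown convex function $\mathcal L:\mathcal K\to[0,1]$. A query at $X_t\in\mathcal K$ returns $\mathcal L(X_t)+\xi_t$. Given the history, the learner's randomness and $X_t$, the noise satisfies $\mathbb E[\xi_t]=0$ and $\mathbb E[\exp(\xi_t^2)]\le2$. A vector $g$ is an *$\epsilon$-subgradient* at $x$ if
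$$\mathcal L(y)\ge\mathcal L(x)+\langle g,y-x\rangle-\epsilon\qquad\text{for all }y\in\mathcal K.$$
It is an *$\epsilon$-cut* at $x$ if $\langle g,y-x\rangle<0$ whenever $\mathcal L(y)<\mathcal L(x)-\epsilon$. Every $\epsilon$-subgradient is an $\epsilon$-cut.

Lattimore and György (2021) based their bandit algorithm on a procedure that extracts a shallow cut from $\tilde O(d^7/\epsilon^2)$ noisy values, where $\epsilon$ is the current suboptimality. They also pointed out that no general reduction connects the bandit problem to noise-free optimisation. We determine what one cut costs, and use the answer to give such a reduction.

**Theorem 1** *Let $\epsilon,\delta\in(0,1]$ and suppose that $x+B_r\subset\mathcal K\subset x+B_{\kappa r}$, where $B_r$ is the centred Euclidean ball of radius $r$. There is an algorithm that returns an $\epsilon$-subgradient at $x$ with probability at least $1-\delta$ and whose number of queries is at most*
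$$\mathrm{const}\cdot\min\left(\frac{d^{5/2}}{\epsilon^2},\frac{d^2}{\epsilon^4}\right)\log\left(\frac{2d\kappa}{\epsilon\delta}\right)^8.$$

Here and below, const is a universal constant that may change between appearances. The bound has no lower-order terms, and the shape of $\mathcal K$ and the position of $x$ enter only through the logarithm. It is optimal up to logarithmic factors, even for the easier task of finding a cut at the centre of a ball.

**Theorem 2** *There are universal constants $c_0>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, $\epsilon\in[e^{-d/8},1/100]$ and $\mathcal K=B_1$, and let the noise be independent with law $\mathcal N(0,1/4)$. If an algorithm makes $n$ queries and, for every $\mathcal L$, returns an $\epsilon$-cut at $\mathbf 0$ with probability at least $3/4$, then*
$$n\ge c_0\min\left(\frac{d^{5/2}}{\epsilon^2},\frac{d^2}{\epsilon^4}\right).$$

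With Theorem 1, any noise-free algorithm can be run on noisy values without examining its robustness (Section 7). For cutting plane methods the regret is controlled as well. Let $\mathfrak R_n=\mathbb E[\sum_{t=1}^n(\mathcal L(X_t)-\mathcal L_\star)]$ with $\mathcal L_\star=\inf_{\mathcal K}\mathcal L$, and suppose that $B_1\subset\mathcal K$ and $n\ge2$. A *$Q$-step method* proposes points $x\in\mathcal K'=(1-1/n)\mathcal K$ and receives half-spaces $\{y:\langle g,y-x\rangle<0\}$. It guarantees that after $Q$ steps their intersection with $\mathcal K'$ contains no ball of radius $1/(2n)$.

**Theorem 3** *Every $Q$-step method yields a bandit algorithm with*
$$\mathfrak R_n\le\mathrm{const}\cdot d^{4/3}\sqrt{Qn}\,\log(dn\operatorname{diam}(\mathcal K))^4.$$

The centre of gravity method has $Q=\tilde O(d)$. This lowers the exponent of $d$ in the regret bound of Lattimore and György (2021) from $9/2$ to $11/6$.

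**Organisation** Sections 2 and 3 cover related work and preliminaries. Section 4 explains the idea and proves the main geometric estimate. The oracle and the proof of Theorem 1 are in Section 5, the lower bound is in Section 6 and the reductions are in Section 7. We finish with computation and a discussion. Two routine lemmas are proved in the appendices.

## 2. Related work

**Noise-free setting** Reductions between evaluation, separation and optimisation are developed by Grötschel et al. (1988). Lee et al. (2018) compute an approximate subgradient from $\tilde O(d)$ very accurate values. Minimisation takes $\tilde O(d^2)$ exact values (Protasov, 1996), which is nearly optimal for deterministic algorithms (Kerger, 2026). Kerger et al. (2024) show how to run an arbitrary first-order method with an inexact first-order oracle, and we reuse their device in Section 7.

**Upper bounds with noise** Smoothing at a fixed scale (Flaxman et al., 2005) gives the rate $d^2/\epsilon^4$ on a ball. The cutting plane methods of Agarwal et al. (2013) and Lattimore and György (2021) have regret $\tilde O(d^{16}\sqrt n)$ and $\tilde O(d^{9/2}\sqrt n)$, and that of Carpentier (2024) has optimisation error $\tilde O(d^2/\sqrt n)$. Their cuts are tailored to an outer algorithm and are not subgradients at a prescribed point.

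Newton methods achieve regret $\tilde O(d^{3/2}\sqrt n)$ (Lattimore and György, 2023; Fokkema et al., 2024), now also against an adversary (Bakhtiari et al., 2026). This is better than Theorem 3 provides for general losses. A recent preprint (arXiv:2612.49284) reduces the exponent of $d$ in the sample complexity of minimisation from $3$ to $2+1/\sqrt2$. We know of no earlier optimal bound for subgradients or cuts. The covariance update in our oracle is that of the Newton methods, with the mean held fixed.

**Lower bounds with noise** The closest work is by Rajaraman and Han (2026). They prove that minimisation needs $\Omega(\min(d^{5/2}/\epsilon^2,d^2/\epsilon^4))$ queries, using losses that are informative only inside a hidden tube. Theorem 2 adapts their construction, with a different argument that the tube stays hidden. They also note that their losses can be handled by learning the tube coarsely and then shrinking the queries. Theorem 1 shows that this two-scale strategy finds a subgradient of every convex function.

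**Convex geometry** Our main estimate is a mean width bound related to Pisier's $K$-convexity inequality (Pisier, 1989), whose proof also isolates the first term of a Hermite expansion by polynomial approximation. That inequality concerns symmetric bodies. Polylogarithmic mean width bounds for general bodies are due to Bizeul and Klartag (2025). We need a bound in coordinates that can be learned from noisy values. We obtain one by combining the polynomial argument with the monotonicity behind Hu's (1997) correlation inequality for convex functions.

## 3. Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|y\|_P^2=y^\top Py$. The support function of a compact set $T$ is $h_T(v)=\max_{y\in T}\langle v,y\rangle$. For the proof of Theorem 1 we translate and rescale so that $x=\mathbf 0$ and $B_1\subset\mathcal K\subset B_\kappa$. The gauge $\pi(y)=\inf\{t>0:y\in t\mathcal K\}$ is then convex and 1-Lipschitz, and $\langle\nabla\pi(z),y\rangle\le1$ for all $y\in\mathcal K$.

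**Constants** Let $L=c\log(2d\kappa/(\epsilon\delta))$. A quantity is called *polynomial* if it is at most $(2dL\kappa/\epsilon)^{\mathrm{const}}$. The universal constant $c$ is chosen last and large. In particular, every polynomial quantity below is at most $e^{L/100}$.

**Extending the loss function** Define $f(y)=\inf_{z\in\mathcal K}(\mathcal L(z)+2\|y-z\|)$ on $\mathbb R^d$. This function is convex, non-negative and 2-Lipschitz, and $f\le\mathcal L$ on $\mathcal K$. At points of $\mathcal K/2$ the subgradients of $\mathcal L$ have norm at most 2, so $f=\mathcal L$ there.

**Gaussian smoothing** Let $F$ be convex and $\ell$-Lipschitz, and let $X=\Sigma^{1/2}Z$ with $Z\sim\mathcal N(\mathbf 0,I)$. Denote by $H_F(\Sigma)\succeq0$ the Hessian of $y\mapsto\mathbb E[F(y+X)]$ at the origin. Integration by parts gives
$$\mathbb E[\nabla F(X)]=\mathbb E[F(X)\Sigma^{-1/2}Z],\qquad H_F(\Sigma)=\Sigma^{-1/2}\,\mathbb E[F(X)(ZZ^\top-I)]\,\Sigma^{-1/2}.\tag{1}$$
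It also gives $H_F(\Sigma)=\mathbb E[\nabla F(X)X^\top]\Sigma^{-1}$, and hence
$$\operatorname{tr}(\Sigma H_F(\Sigma))=\mathbb E\langle\nabla F(X),X\rangle,\qquad u^\top H_F(\Sigma)u\le\ell\|u\|\|u\|_{\Sigma^{-1}}.\tag{2}$$

**Initial covariance** Let $\Sigma_1$ minimise
$$\mathbb E[\pi(\Sigma^{1/2}Z)]-\frac{1}{2dL}\log\det\Sigma\tag{3}$$
over $\Sigma\succ0$. The minimum is attained because $\pi(y)\ge\|y\|/\kappa$. The first term has gradient $H_\pi(\Sigma)/2$. First-order optimality, Eq. (2) and the homogeneity of $\pi$ therefore give
$$H_\pi(\Sigma_1)=\frac{\Sigma_1^{-1}}{dL},\qquad\mathbb E[\pi(\Sigma_1^{1/2}Z)]=\frac1L.\tag{4}$$
Let $g_\pi=\mathbb E[\nabla\pi(\Sigma_1^{1/2}Z)]$. Neither $\Sigma_1$ nor $g_\pi$ depends on the loss.

**Probes** A *probe* with covariance $\Sigma$ draws $Z\sim\mathcal N(\mathbf 0,I)$, sets $X=\Sigma^{1/2}Z$, and queries $X$ provided that $X\in\mathcal K/2$ and $\|Z\|^2\le5dL$. It returns $(Z,Y)$, where $Y$ is the observation if a query was made and the observation has magnitude at most $2\sqrt L$. Otherwise $Y=0$. The next lemma is proved in Appendix A.

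**Lemma 4** *We have $\kappa^{-2}I\preceq\Sigma_1^{-1}\preceq(dL)^2I$. If $0\prec\Sigma\preceq2\Sigma_1$, then a probe with covariance $\Sigma$ omits its query with probability at most $2e^{-L}$, and for every square-integrable $\varphi$,*
$$\big|\mathbb E[(Y-f(X))\varphi(Z)]\big|\le e^{-L/5}\sqrt{\mathbb E[\varphi(Z)^2]}.$$

**Orlicz norms** Let $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ be the subexponential and subgaussian norms. Let $S$ be a sum of $N$ martingale differences. If their conditional $\psi_2$-norms are at most $b$, then $\|S\|_{\psi_2}\le\mathrm{const}\cdot b\sqrt N$. If their conditional $\psi_1$-norms are at most $b$, then
$$\mathbb P(|S|\ge u)\le2\exp\left(-\frac1{\mathrm{const}}\min\left(\frac{u^2}{Nb^2},\frac ub\right)\right).\tag{5}$$

We also use Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $T\ni\mathbf 0$ be compact, $V\sim\mathcal N(\mathbf 0,P)$, and let $S$ be a random vector with $\|\langle S,y\rangle\|_{\psi_2}\le b\|y\|_P$ for all $y$. Then with probability at least $1-2e^{-L}$,
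$$\max_{y\in T}|\langle S,y\rangle|\le\mathrm{const}\cdot b\Big(\mathbb E[h_T(V)]+\sqrt L\max_{y\in T}\|y\|_P\Big).\tag{6}$$
Since $h_T(V)\ge\max(0,\langle V,y\rangle)$ for $y\in T$, we always have $\max_{y\in T}\|y\|_P\le3\,\mathbb E[h_T(V)]$.

## 4. Outline and mean width

The gradient of a Gaussian smoothing of $f$ is an approximate subgradient, with error at most $\operatorname{tr}(\Sigma H_f(\Sigma))$. Reducing $\Sigma$ lowers this error but makes the gradient harder to estimate. The covariance should therefore be small only in directions where $f$ is curved. Learning such a covariance at error level $\tau$ takes about $d^3/\tau^2$ queries, which is too many when $\tau=\epsilon$.

We learn it instead at a coarse level $\tau\approx\epsilon/s$ and then shrink the samples by the factor $s$. By convexity the smoothing error falls to $s\tau$. The difficulty is the estimation error, which must be controlled simultaneously at every point of $\mathcal K$. Where $f$ lies well above a coarse affine minorant there is room for error. We show that the remaining *contact set* has mean width $\tilde O(d)$ in the learned coordinates. As a result, about $d^2/(s\epsilon)^2$ shrunken samples suffice, and the two costs balance at $s=d^{-1/4}$.

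**A correlation inequality** The width bound rests on the following property of convex functions.

**Lemma 5** *Let $F$ and $G$ be convex on $\mathbb R^d$ with Lipschitz constants $\ell_F$ and $\ell_G$, and let $0\prec\Sigma\preceq\Sigma'$. Let $V\sim\mathcal N(\mathbf 0,\Sigma^{-1})$ and $U=\Sigma V+U'$, where $U'\sim\mathcal N(\mathbf 0,\Sigma'-\Sigma)$ is independent of $V$. Then for every integer $k\ge1$,*
$$\operatorname{tr}\big(H_F(\Sigma')H_G(\Sigma^{-1})\big)\le4k^2\Big(\mathbb E\big\langle\nabla F(U)-\mathbb E[\nabla F(U)],\nabla G(V)\big\rangle+2^{-k}\ell_F\ell_G\Big).$$

**Proof** By convolving with a narrow Gaussian and passing to the limit, we may assume that $F$ and $G$ are smooth with bounded second derivatives. Let $V_\rho=\rho V+\sqrt{1-\rho^2}\,V'$, where $V'$ is an independent copy of $V$, and define
$$\phi(\rho)=\mathbb E\big\langle\nabla F(U)-\mathbb E[\nabla F(U)],\nabla G(V_\rho)\big\rangle,\qquad\rho\in[0,1].$$
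The marginal laws of $U$ and $V_\rho$ do not depend on $\rho$, and $\mathbb E[UV_\rho^\top]=\rho I$. The Gaussian interpolation formula gives
$$\phi'(\rho)=\mathbb E\big[\operatorname{tr}(\nabla^2F(U)\nabla^2G(V_\rho))\big]\ge0.$$
Hence $0=\phi(0)\le\phi(\rho)\le\phi(1)$. By independence, $\phi'(0)$ is the left-hand side of the lemma.

Expand $\mathbb E[\nabla F(U)\mid V]$ and $\nabla G(V)$ in Hermite polynomials of $\Sigma^{1/2}V$. This shows that $\phi(\rho)=\sum_{j\ge1}c_j\rho^j$, where $\sum_j|c_j|\le\ell_F\ell_G$ by Cauchy–Schwarz. The polynomial $p(\rho)=\sum_{j\le k}c_j\rho^j$ therefore satisfies $|p|\le\phi(1)+2^{-k}\ell_F\ell_G$ on $[0,1/2]$. Markov's inequality for polynomials gives $p'(0)\le4k^2\max_{[0,1/2]}|p|$, and $p'(0)=\phi'(0)$. ∎

**Calibrated covariances** Consider covariances $\Sigma_1,\dots,\Sigma_N$, with $\Sigma_1$ as in Eq. (3), and put $H_t=H_f(\Sigma_t)$. The sequence is *$\tau$-calibrated* if there is a matrix $\Sigma\succ0$ such that

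(a) $\Sigma\preceq\Sigma_t\preceq2\Sigma_1$ for all $t$;

(b) $\frac1N\sum_t\operatorname{tr}(\Sigma_tH_t)\le\tau$;

(c) $\Sigma^{-1}\preceq\frac{20dL}{\tau}\big(\tau H_\pi(\Sigma_1)+\frac1N\sum_tH_t\big)$.

Condition (b) limits the smoothing error. Condition (c) says that the covariance is small only where the loss or the domain forces it to be.

Fix such a sequence and let $U_t\sim\mathcal N(\mathbf 0,\Sigma_t)$. For $a\in(0,1]$ define $g_a=\frac1N\sum_t\mathbb E[\nabla f(aU_t)]$. Convexity gives, for all $y$ and almost all $z$,
$$\langle\nabla f(z),y\rangle\le f(y)-f(\mathbf 0)+D(z),\qquad D(z)=\langle\nabla f(z),z\rangle-f(z)+f(\mathbf 0).\tag{7}$$
By Jensen's inequality, convexity, monotonicity of $\nabla f$ and Eq. (2),
$$0\le\mathbb E[f(aU_t)]-f(\mathbf 0)\le\mathbb E\langle\nabla f(aU_t),aU_t\rangle\le a\operatorname{tr}(\Sigma_tH_t).\tag{8}$$
Together with (b), this shows that $\frac1N\sum_t\mathbb E[D(aU_t)]\le a\tau$, and so
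$$f(y)-f(\mathbf 0)-\langle g_a,y\rangle\ge-a\tau\qquad\text{for all }y.\tag{9}$$
The contact set is
$$T=\{y\in\mathcal K:\psi(y)\le\tau\},\qquad\text{where }\psi(y)=f(y)-f(\mathbf 0)-\langle g_1+\tau g_\pi,y\rangle.$$
The function $\psi$ is convex, $\psi(\mathbf 0)=0$, and $\psi\ge-2\tau$ on $\mathcal K$ by Eq. (9). The algorithm never needs to know $T$.

**Lemma 6** *For a $\tau$-calibrated sequence with $1/\tau$ polynomial and $V\sim\mathcal N(\mathbf 0,\Sigma^{-1})$, we have $\mathbb E[h_T(V)]\le\mathrm{const}\cdot dL^3$.*

**Proof** The function $h_T$ is convex and $\kappa$-Lipschitz, and $y=\nabla h_T(V)$ lies in $T$ almost surely. Let $M=H_{h_T}(\Sigma^{-1})$. By (a), each $U_t$ can be coupled with $V$ as in Lemma 5. Applying Eq. (7) at the random point $y$,
$$\frac1N\sum_t\mathbb E\big\langle\nabla f(U_t)-\mathbb E[\nabla f(U_t)],y\big\rangle+\tau\,\mathbb E\langle\nabla\pi(U_1)-g_\pi,y\rangle\le\mathbb E[\psi(y)]+\frac1N\sum_t\mathbb E[D(U_t)]+\tau\le3\tau.$$
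Apply Lemma 5 to each term on the left, with $G=h_T$ and $k=\lceil L\rceil$. This gives
$$\operatorname{tr}\Big(\Big(\tau H_\pi(\Sigma_1)+\frac1N\sum_tH_t\Big)M\Big)\le4k^2\big(3\tau+2^{-k}(2+\tau)\kappa\big)\le\mathrm{const}\cdot L^2\tau.$$
By homogeneity and Eq. (2), $\mathbb E[h_T(V)]=\operatorname{tr}(\Sigma^{-1}M)$. Since $M\succeq0$, the result follows from (c). ∎

## 5. Separation oracle

Algorithm 1 learns a calibrated sequence and then estimates $g_1$ and $g_s$ from fresh samples. The output gives a small weight to the coarse slope, which creates the room for error outside $T$. The constant $c'$ is universal and is fixed in the proof of Lemma 8.

> **input:** $\epsilon$, $\delta$ and a shrinkage factor $s\in[1/d,1]$
>
> set $\tau=\epsilon/(4s)$, $N=\lceil d^3L^6/\tau^2\rceil$ and $\eta=1/(L^2\sqrt{dN})$
>
> **for** $t=1,\dots,N$:
> - let $(Z_t,Y_t)$ be a probe with covariance $\Sigma_t$
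> - set $E_t=\eta Y_t(Z_tZ_t^\top-I)$ and $\Sigma_{t+1}^{-1}=\Sigma_t^{-1/2}(I+E_t)\Sigma_t^{-1/2}$
>
> **for** $a\in\{1,s\}$:
> - repeat $m_a=\lceil c'd^2L^8/(a^4\tau^2)\rceil$ times: draw $t$ uniformly from $\{1,\dots,N\}$, let $(Z,Y)$ be a probe with covariance $a^2\Sigma_t$, and record $Y\Sigma_t^{-1/2}Z/a$
> - let $\hat g_a$ be the average of the recorded vectors
>
> **return** $\hat g=(1-s)\hat g_s+s(\hat g_1+\tau g_\pi)$
>
> **Algorithm 1:** Separation oracle

The first loop is analysed in Appendix B.

**Lemma 7** *The matrices $\Sigma_t$ are always positive definite. With probability at least $1-2e^{-L}$, the sequence $\Sigma_1,\dots,\Sigma_N$ is $\tau$-calibrated.*

**Lemma 8** *Algorithm 1 has the following properties.*

*(1) Correctness: $\hat g$ is an $\epsilon$-subgradient at $\mathbf 0$ with probability at least $1-\delta$.*

*(2) Queries: it makes at most $\mathrm{const}\cdot L^8(d^3s^2+d^2/s^2)/\epsilon^2$ queries.*

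*(3) Excess loss: the expected sum of $\mathcal L(X)-\mathcal L(\mathbf 0)$ over its queries $X$ is at most $\mathrm{const}\cdot L^8(d^3s+d^2/s^2)/\epsilon$.*

**Proof** For part (1), condition on the first loop and suppose that it produced a calibrated sequence. This fixes $\Sigma$ and $T$.

*Concentration of measure.* Let $a\in\{1,s\}$. Given the index $t$, the variable $\langle\Sigma_t^{-1/2}Z,y\rangle$ is Gaussian with variance at most $\|y\|^2_{\Sigma^{-1}}$, by (a). Write $\hat g_a-g_a=S+R$, where $S$ is the average of the recorded vectors minus their conditional means. Using $|Y|\le2\sqrt L$ for $S$, and Eq. (1) and Lemma 4 for $R$,
$$\|\langle S,y\rangle\|_{\psi_2}\le\frac{\mathrm{const}\sqrt L}{a\sqrt{m_a}}\|y\|_{\Sigma^{-1}},\qquad|\langle R,y\rangle|\le\frac{e^{-L/5}}a\|y\|_{\Sigma^{-1}}.$$
By Eq. (6) and Lemma 6, with probability at least $1-2e^{-L}$,
$$\max_{y\in T}|\langle\hat g_a-g_a,y\rangle|\le\mathrm{const}\left(\frac{dL^4}{a\sqrt{m_a}}+\frac{dL^3e^{-L/5}}a\right)\le\frac{a\tau}2,$$
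provided that $c'$ is large enough. Including the event in Lemma 7, the total failure probability is at most $6e^{-L}\le\delta$.

*Proof of correctness.* Let $w=(1-s)(\hat g_s-g_s)+s(\hat g_1-g_1)$. We have shown that $\langle w,y\rangle\le s\tau$ on $T$. If $y\in\mathcal K\setminus T$, then $\tau y/\psi(y)\in T$ by convexity, so $\langle w,y\rangle\le s\psi(y)$. Hence, for every $y\in\mathcal K$,
$$\begin{aligned}f(y)-f(\mathbf 0)-\langle\hat g,y\rangle&=(1-s)\big(f(y)-f(\mathbf 0)-\langle g_s,y\rangle\big)+s\psi(y)-\langle w,y\rangle\\&\ge-s\tau+s\psi(y)-s\max(\tau,\psi(y))\ \ge\ -4s\tau=-\epsilon.\end{aligned}$$
The first inequality uses Eq. (9) and the second uses $\psi\ge-2\tau$. Since $\mathcal L\ge f$ on $\mathcal K$, with equality at $\mathbf 0$, part (1) follows.

*Cost.* There are at most $N+m_1+m_s$ queries, which gives part (2). For part (3), consider a probe with covariance $a^2\Sigma_t\preceq2\Sigma_1$. By Eq. (8), Lemma 4 and Cauchy–Schwarz, its conditional expected excess loss is at most $a\operatorname{tr}(\Sigma_tH_t)+e^{-L/5}$. When the sequence is calibrated, the conditional expectations therefore sum to at most $(N+m_1)\tau+m_ss\tau+1$. The complementary event has probability at most $2e^{-L}$ and contributes at most 1. ∎

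**Proof of Theorem 1** Lemma 8 with $s=d^{-1/4}$ gives the bound $\mathrm{const}\cdot d^{5/2}L^8/\epsilon^2$.

For the other bound, omit the first loop and take $N=1$, $\tau=2$ and $s=\epsilon/8$. The one-term sequence $\Sigma_1$ is calibrated with $\Sigma=\Sigma_1$. Condition (a) is trivial and (c) follows from Eq. (4). For (b),
$$\operatorname{tr}(\Sigma_1H_1)=\mathbb E\langle\nabla f(U_1),U_1\rangle\le\mathbb E[f(2U_1)-f(U_1)]\le2,$$
because $f$ is non-negative and 2-Lipschitz, and $2U_1\in\mathcal K$ except with probability $2e^{-L}$. The proof of correctness is unchanged, and there are at most $\mathrm{const}\cdot d^2L^8/\epsilon^4$ queries. ∎

## 6. Proof of Theorem 2

Suppose that an algorithm succeeds with $n<c_0\min(d^{5/2}/\epsilon^2,d^2/\epsilon^4)$ queries. We take $c_0$ small and $d_0$ large and derive a contradiction in three steps.

Let $p=\lfloor d/2\rfloor$ and write points as $(a,b)\in\mathbb R^p\times\mathbb R^p$, ignoring the last coordinate if $d$ is odd. The assumption on $\epsilon$ ensures that $n\le e^p$. Let $u\in\mathbb R^p$ and $W\in\mathbb R^{p\times p}$ have independent $\mathcal N(0,1/p)$ entries. Set $\gamma=20\epsilon$ and $\theta=\min(1,\gamma p^{1/4})/3$, and define
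$$\mathcal L(a,b)=\max\Big(\tfrac12\|b-\theta Wa\|,\ \gamma\big(3+\operatorname{clip}\langle u,a\rangle\big)\Big),$$
where clip is the projection onto $[-2,2]$.

With probability at least $0.99$ we have $\|W\|\le3$ and $\|u\|\in[0.9,1.1]$. On this event the clipping is inactive and $\mathcal L$ is a convex function from $B_1$ to $[0,1]$. By fixing its random seed, we may assume that the algorithm is deterministic and that, with probability at least $0.74$, this event holds and the output $(g',g'')$ is an $\epsilon$-cut.

**Step 1: A cut reveals $u$** Suppose that both of these things happen, and let $v=g'+\theta W^\top g''$. For $\|a\|\le1/2$, the point $(a,\theta Wa)$ lies in $B_1$ and has loss $\mathcal L(\mathbf 0)+\gamma\langle u,a\rangle$. Hence $\langle v,a\rangle<0$ whenever $\|a\|\le1/2$ and $\langle u,a\rangle<-1/20$. In particular $v\ne\mathbf 0$, and we set $\hat u=v/\|v\|$.

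Every unit vector $z$ with $\langle\hat u,z\rangle\ge0$ then satisfies $\langle u,z\rangle\ge-0.1$. So the component of $u$ orthogonal to $\hat u$ has norm at most $0.1$, and $\langle u,\hat u\rangle\ge-0.1$. Since $\|u\|\ge0.9$, it follows that
$$\langle u,\hat u\rangle\ge0.89.\tag{10}$$

**Step 2: The tube is found in few directions** Call the query $X_t=(a_t,b_t)$ a *hit* if $\|b_t-\theta Wa_t\|\le10\gamma$. At any other query the loss does not depend on $u$. Let $\rho=130\gamma/\theta$ and $k=\lceil p/100\rceil$. Starting from $\mathcal V_0=\{\mathbf 0\}$, let $\mathcal V_t$ be the span of $\mathcal V_{t-1}$ and $a_t$ if $X_t$ is a hit and $\operatorname{dist}(a_t,\mathcal V_{t-1})>\rho$. Otherwise let $\mathcal V_t=\mathcal V_{t-1}$. We claim that the event $A=\{\dim\mathcal V_n\ge k\}$ has probability at most $0.01$.

First we bound the mutual information between $W$ and the history $\mathcal H$. The gradient of the log-likelihood with respect to $W$ is $4\sum_t\xi_t\nabla_W\mathcal L(X_t)$ almost surely. This is a martingale with second moment at most $n\theta^2$. Apply the Gaussian logarithmic Sobolev inequality (Boucheron et al., 2013, Chapter 5) to the posterior of $W$ given $(u,\mathcal H)$ to get
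$$I(W;\mathcal H)\le I(W;\mathcal H\mid u)\le\frac{n\theta^2}{2p}\le\mathrm{const}\cdot c_0p^2.$$

Now let $\mathbb Q$ be the product of the marginal laws of $W$ and $\mathcal H$. Fix a history and $k$ of its queries such that each $a_t$ is at distance more than $\rho$ from the span of the preceding ones. Given the action of $W$ on that span, $\theta Wa_t$ is Gaussian under $\mathbb Q$ with covariance at least $(\theta^2\rho^2/p)I$. Multiplying its maximal density by the volume of a ball of radius $10\gamma$ shows that a hit has conditional probability at most $(10\sqrt e\,\gamma/(\theta\rho))^p\le e^{-2p}$.

A union bound gives $\mathbb Q(A)\le n^ke^{-2pk}\le e^{-pk}$. By Fano's inequality,
$$\mathbb P(A)\le\frac{I(W;\mathcal H)+\log2}{pk}\le0.01.$$

**Step 3: The remaining hits say little about $u$** Stop the interaction just before any query that would bring $\dim\mathcal V_t$ to $k$. Set $\hat u=\mathbf 0$ if this happens or if $v=\mathbf 0$, and $\hat u=v/\|v\|$ otherwise. Let $\mathcal G$ be generated by $W$ and the stopped history. Let $P_t$ be the projection onto $\mathcal V_t^\perp$, and let $P$ be the last of these projections. Both $\hat u$ and $P$ are $\mathcal G$-measurable, and $\operatorname{tr}P\ge0.99p$.

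The posterior log-density of $u$ given $\mathcal G$ has gradient $S-pu$, where $S=4\sum_t\xi_t\nabla_u\mathcal L(X_t)$ and the sum is over the queries made. Integration by parts gives
$$\mathbb E[pu-S\mid\mathcal G]=\mathbf 0,\qquad\mathbb E[\langle Pu,pu-S\rangle\mid\mathcal G]=\operatorname{tr}P.\tag{11}$$

The vector $\nabla_u\mathcal L(X_t)$ vanishes unless $X_t$ is a hit, and is otherwise $\mathbf 0$ or $\gamma a_t$. So $\|P_t\nabla_u\mathcal L(X_t)\|\le\gamma\rho$. Since $P=PP_t$ and $P_t$ is determined before $\xi_t$ is drawn,
$$\mathbb E\|PS\|^2\le\mathbb E\Big\|4\sum_t\xi_tP_t\nabla_u\mathcal L(X_t)\Big\|^2\le4n\gamma^2\rho^2\le\mathrm{const}\cdot n\max\Big(\epsilon^4,\frac{\epsilon^2}{\sqrt p}\Big)\le\Big(\frac p{100}\Big)^2.$$
As $\mathbb E\|u\|^2=1$, the second identity in Eq. (11) and Cauchy–Schwarz give $\mathbb E\|Pu\|^2\ge0.98$. Thus $\mathbb E\|u-Pu\|^2\le0.02$, and the first identity gives
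$$\mathbb E\langle u,\hat u\rangle\le\frac{\mathbb E\|PS\|}p+\mathbb E\|u-Pu\|\le0.01+\sqrt{0.02}<0.16.$$

On the other hand, Eq. (10) holds with probability at least $0.73$, and $\langle u,\hat u\rangle\ge-\|u\|$ always. For large $p$ we have $\mathbb E|\|u\|-1|\le0.01$. Therefore $\mathbb E\langle u,\hat u\rangle\ge0.73\cdot0.89-0.28>0.36$, a contradiction. ∎

## 7. Reductions and proof of Theorem 3

**Arbitrary algorithms** Consider any algorithm that requests exact values and subgradients at $Q$ adaptively chosen points $x_1,\dots,x_Q$, each satisfying the hypothesis of Theorem 1. Let $\beta=\epsilon/Q$. At $x_t$, compute a $\beta/4$-subgradient and estimate $\mathcal L(x_t)$ to within $\beta/4$. With high probability these give an affine function $\ell_t\le\mathcal L$ with $\ell_t(x_t)\ge\mathcal L(x_t)-\beta$.

Following Kerger et al. (2024), answer the $t$th request with the value and a subgradient of $\max_{j\le t}(\ell_j-(j-1)\beta)$ at $x_t$. This value is at least $\mathcal L(x_t)-t\beta$, so no later piece exceeds it at $x_t$. All the answers are therefore exact for the single convex function
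$$\max\Big(\mathcal L-\epsilon,\ \max_{j\le Q}\big(\ell_j-(j-1)\beta\big)\Big),$$
which lies between $\mathcal L-\epsilon$ and $\mathcal L$. The simulation uses $\tilde O(Q^3d^{5/2}/\epsilon^2)$ noisy values.

**Proof of Theorem 3** Call Algorithm 1 with $s=d^{-1/3}$ and $\delta=1/n^2$. At points of $\mathcal K'$ we may take $\kappa=n\operatorname{diam}(\mathcal K)$. We use a common value $L=\mathrm{const}\cdot\log(dn\operatorname{diam}(\mathcal K))$, which is large enough for every accuracy below. By Lemma 8, a call at $x$ with accuracy $\epsilon$ has expected regret at most
$$\mathrm{const}\cdot\frac{d^{8/3}L^8}{\epsilon^2}\big(\mathcal L(x)-\mathcal L_\star+\epsilon\big).\tag{12}$$

*Step 1: The algorithm.* Maintain an interval $[v,v+\Delta]$ containing $\mathcal L_\star$, initially $[0,1]$, and a stored point with loss at most $v+\Delta$. Each phase runs the $Q$-step method from the start. When the method proposes $x$, do the following for $\epsilon=1,1/2,1/4,\dots$.

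1. Play $x$ for $\lceil\mathrm{const}\cdot L/\epsilon^2\rceil$ rounds to obtain an estimate $\hat\ell$ of $\mathcal L(x)$ with error at most $\epsilon$.
2. If $\hat\ell\ge v+\Delta/2+2\epsilon$, call the oracle with accuracy $\epsilon$, give the resulting half-space to the method and move to its next proposal.
3. Otherwise, if $\epsilon\le\Delta/12$, store $x$, replace $\Delta$ by $3\Delta/4$ and end the phase.

If the method completes $Q$ steps, replace $(v,\Delta)$ by $(v+\Delta/4,3\Delta/4)$. Once $\Delta\le\Delta_0=d^{4/3}L^4\sqrt{Q/n}$, play the stored point until the end.

*Step 2: Correctness.* With probability at least $1-\mathrm{const}/n$, no estimate or oracle call fails. In the third instruction we then have $\mathcal L(x)\le v+\Delta/2+3\epsilon\le v+3\Delta/4$, as required.

In the second instruction $\mathcal L(x)-\epsilon\ge v+\Delta/2$, so the half-space contains every point with loss below $v+\Delta/2$. If $y$ has loss at most $\mathcal L_\star+1/n$, then by convexity $\mathcal L\le\mathcal L_\star+3/n$ on the ball $(1-1/n)^2y+B_{1/(2n)}\subset\mathcal K'$. Completing $Q$ steps therefore implies $\mathcal L_\star\ge v+\Delta/2-3/n\ge v+\Delta/4$.

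*Step 3: Combining.* Whenever accuracy $\epsilon$ is used, $\epsilon\ge\Delta/24$. Moreover $\mathcal L(x)-\mathcal L_\star\le\Delta/2+6\epsilon\le18\epsilon$, either because $\epsilon=1$ or because the test in the second instruction failed at accuracy $2\epsilon$. By Eq. (12), each proposal contributes at most $\mathrm{const}\cdot d^{8/3}L^8/\Delta$ to the expected regret, including the estimates. Summing over the geometrically decreasing values of $\Delta$,
$$\mathfrak R_n\le\mathrm{const}\left(1+\frac{Qd^{8/3}L^8}{\Delta_0}+n\Delta_0\right)\le\mathrm{const}\cdot d^{4/3}L^4\sqrt{Qn}.\qquad∎$$

## 8. Computation

The symmetric square root of $\Sigma_t$ may be replaced by any factor $A_t$ with $A_tA_t^\top=\Sigma_t$. The matrix $I+E_t$ is a rank-one perturbation of a multiple of the identity, so $A_t$ and its inverse can be updated in $O(d^2)$ operations. With these factors stored, each probe costs $O(d^2)$ operations and one membership test for $\mathcal K$.

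The only other task is to compute $\Sigma_1$ and $g_\pi$, which uses no queries. Eq. (3) is a convex program in $\Sigma^{1/2}$. When $\mathcal K$ is a ball centred at $x$, Eq. (4) determines $\Sigma_1$ as a multiple of the identity, and $g_\pi=\mathbf 0$. We have not tried to optimise the constants or the powers of $L$.

## 9. Discussion

**Separation and optimisation** With exact values, a cut costs $\tilde O(d)$ queries and minimisation costs about $d$ times as much. With noise, one cut already costs $d^{5/2}/\epsilon^2$ in the worst case, while minimisation can be done with $\tilde O(d^3/\epsilon^2)$ queries or fewer. So an analysis that pays the worst-case price for each of $d$ cuts cannot match the Newton methods, however the cuts are computed. Our results do not determine the complexity of minimisation or the minimax regret.

**Sharing work between cuts** Most of the queries in Algorithm 1 can be moved into the first loop by increasing $s$. Once a sequence calibrated at level $\epsilon$ is available, a cut costs only $\tilde O(d^2/\epsilon^2)$. A method whose successive query points can share their covariances could therefore pay much less per cut. It would also be interesting to know whether the factor $Q^3$ in the simulation of arbitrary algorithms can be reduced to $Q$ without increasing the power of $d$.

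## Appendix A. Proof of Lemma 4

By Eqs. (2) and (4), every unit vector $u$ satisfies $\|u\|^2_{\Sigma_1^{-1}}\le dL\|u\|_{\Sigma_1^{-1}}$. Hence $\Sigma_1^{-1}\preceq(dL)^2I$. In the other direction,
$$\tfrac12\|\Sigma_1\|^{1/2}\le\mathbb E\|\Sigma_1^{1/2}Z\|\le\kappa\,\mathbb E[\pi(\Sigma_1^{1/2}Z)]=\kappa/L,$$
so $\Sigma_1\preceq\kappa^2I$.

Let $\Sigma\preceq2\Sigma_1$. Jensen's inequality and Eq. (4) give $\mathbb E[\pi(X)]\le2/L$. The gauge is the support function of the polar of $\mathcal K$, which contains the origin. By the remark after Eq. (6), the map $Z\mapsto\pi(\Sigma^{1/2}Z)$ is therefore $(6/L)$-Lipschitz. Gaussian concentration now gives $\mathbb P(\pi(X)>1/2)\le e^{-L}$. The standard $\chi^2$ tail bound gives $\mathbb P(\|Z\|^2>5dL)\le e^{-L}$. This proves the bound on the probability of omitting the query.

Let $\xi$ be the noise, with $\xi=0$ if no query is made. Since $\mathbb P(|\xi|>\sqrt L)\le2e^{-L}$, we have $Y=f(X)+\xi$ outside an event of probability at most $4e^{-L}$, on which $Y=0$. The fourth moment of $f(X)+\xi$ is polynomial, so Cauchy–Schwarz gives $\mathbb E[(Y-f(X)-\xi)^2]\le e^{-2L/5}$. The last claim follows from Cauchy–Schwarz and $\mathbb E[\xi\varphi(Z)]=0$. ∎

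## Appendix B. Proof of Lemma 7

Since $\tau\le d$, we have $N\ge d$. The truncation in a probe ensures that
$$\max(\|E_t\|_F,|\operatorname{tr}E_t|)\le12\eta dL^{3/2}=12\sqrt{d/(NL)}\le1/100.\tag{13}$$
In particular, every $\Sigma_t$ is positive definite.

**Step 1: A fixed direction** For a unit vector $u$ let $q_t=u^\top\Sigma_t^{-1}u$ and $h_t=u^\top H_tu\ge0$. Then
$$q_{t+1}=q_t(1+e_t),\qquad e_t=\eta Y_t(\zeta_t^2-1),$$
where $\zeta_t=\langle Z_t,\Sigma_t^{-1/2}u\rangle/\sqrt{q_t}$ is standard Gaussian given the past. Write $\mathbb E_t$ for expectation given the past. We have $|e_t|\le1/100$, the conditional $\psi_1$-norm of $\log(1+e_t)$ is at most $\mathrm{const}\cdot\eta\sqrt L$, and $\mathbb E_t[e_t^2]\le8\eta^2L$. When $\Sigma_t\preceq2\Sigma_1$, Eq. (1) and Lemma 4 give
$$\big|\mathbb E_t[\log(1+e_t)]-\eta h_t/q_t\big|\le8\eta^2L+2\eta e^{-L/5}\le\frac1{20N}.\tag{14}$$

By Eq. (5), the sum of $\log(1+e_t)-\mathbb E_t[\log(1+e_t)]$ over a fixed interval of rounds exceeds $1/20$ in magnitude with probability at most $2\exp(-dL^{3/2}/\mathrm{const})$. Take an $e^{-L}$-net of the unit sphere with at most $(3e^L)^d$ points. With probability at least $1-e^{-L}$, none of these sums exceeds $1/20$ in magnitude, for any interval and any $u$ in the net. We work on this event.

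**Step 2: Induction** We show that for all $t\le N+1$,
$$\Sigma_t\preceq2\Sigma_j\ \text{ for all }j\le t,\qquad\Sigma_t^{-1}\preceq5\Big(\Sigma_1^{-1}+\eta\sum_{i<t}H_i\Big).\tag{15}$$
Suppose this holds before time $t$, and let $u$ be in the net. By Eq. (14), for all $j\le t$,
$$\Big|\log\frac{q_t}{q_j}-\eta\sum_{i=j}^{t-1}\frac{h_i}{q_i}\Big|\le\frac1{10}.\tag{16}$$
In particular $q_j\le1.2q_t$.

If $q_t>2q_1$, let $j<t$ be the last index with $q_j\le q_t/2$. Then $q_i\ge0.49q_t$ for $j\le i<t$, and Eq. (16) gives
$$\eta\sum_{i<t}h_i\ge0.49(\log2-0.1)q_t\ge q_t/4.$$
So in every case $q_t\le4(q_1+\eta\sum_{i<t}h_i)$.

By Eq. (2), $h_i\le2\sqrt{q_i}\le3\sqrt{q_t}$, and hence $q_t\le4(dL)^2+12\eta N\sqrt{q_t}$. It follows that $\|\Sigma_i^{-1}\|$ and $\|H_i\|$ are bounded by a fixed polynomial quantity for all $i\le t$. The two inequalities just proved therefore extend from the net to all unit vectors with additive error at most $e^{-L/2}$. By Lemma 4 this error is at most $q_1/100$. Taking $j=1$ gives $q_1\le1.3q_t$, and Eq. (15) follows.

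**Step 3: Calibration** Let $\Sigma=\Sigma_{N+1}/2$. Condition (a) follows from Eq. (15). Condition (c) follows from Eqs. (15) and (4) and the bound $\eta N\le2dL/\tau$.

For (b), use $\log\det(I+E_t)\ge\operatorname{tr}E_t-\|E_t\|_F^2$. Together with Eq. (13) and the polynomial bounds on $\|\Sigma_1\|$ and $\|\Sigma_{N+1}^{-1}\|$, this gives
$$\sum_{t=1}^N\operatorname{tr}E_t\le\log\frac{\det\Sigma_1}{\det\Sigma_{N+1}}+\frac{144d}L\le\frac{dL}2.$$
By Eq. (13) and Azuma's inequality, with probability at least $1-e^{-L}$,
$$\sum_{t=1}^N\mathbb E_t[\operatorname{tr}E_t]\le\sum_{t=1}^N\operatorname{tr}E_t+\mathrm{const}\sqrt d.$$
Eq. (1) and Lemma 4 show that $\mathbb E_t[\operatorname{tr}E_t]$ is within $\eta\sqrt{2d}\,e^{-L/5}$ of $\eta\operatorname{tr}(\Sigma_tH_t)$. Therefore
$$\frac1N\sum_{t=1}^N\operatorname{tr}(\Sigma_tH_t)\le\frac{dL}{\eta N}=\frac{d^{3/2}L^3}{\sqrt N}\le\tau.\qquad∎$$
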